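# A Short Proof of Vasin's Local Convergence Theorem for the Regularized Modified Gauss–Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vasin's theorem on the regularized Gauss–Newton process with a frozen derivative is derived from a single contraction estimate. The derivative is assumed to satisfy a Lipschitz condition in a sufficiently small ball that is centered at the regularized solution and contains the starting point. Linear convergence and the strong Fejér property in this ball are obtained for all step sizes $0<\gamma\le1$, with a smaller convergence factor than in the original theorem. For the identity stabilizer, a structural condition on the derivative, and a sourcewise representable solution near the starting point, the same calculation yields an order optimal error estimate.

**Keywords:** ill-posed problem, frozen derivative, Gauss–Newton method, contraction, strongly Fejér operator

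## 1. INTRODUCTION

Let $U$ and $F$ be real Hilbert spaces, and let $A\colon U\to F$ be continuously Fréchet differentiable. We seek a solution $\hat u$ of the possibly ill-posed equation
$$A(u)=f\tag{1}$$
from data $f_\delta$ with $\|f-f_\delta\|\le\delta$. Fix a starting point $u^0$, a parameter $\alpha>0$, and a bounded positive definite linear operator $B$ on $U$. Put
$$K=A'(u^0),\qquad D=K^*K+\alpha B.$$
The two-stage method of Vasin [1] replaces (1) by
$$\Phi(u)\equiv K^*(A(u)-f_\delta)+\alpha B(u-u^0)=0\tag{2}$$
and computes a solution $u_\alpha$ of (2) by the process
$$u^{k+1}=T(u^k),\qquad T(u)=u-\gamma D^{-1}\Phi(u).\tag{3}$$

Denote by $S(v;r)$ the closed ball with center $v$ and radius $r$. The operator $T$ is *strongly $\{u_\alpha\}$-Fejér* in $S(u_\alpha;r)$ if $u_\alpha$ is its only fixed point there and, for some $\nu>0$,
$$\|T(u)-u_\alpha\|^2+\nu\|T(u)-u\|^2\le\|u-u_\alpha\|^2\qquad\forall u\in S(u_\alpha;r).\tag{4}$$

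Theorem 1 of [1] asserts this property and the linear convergence of (3) when $A$ and $A'$ are Lipschitz, $u^0$ is close to $u_\alpha$, and $\gamma$ is small. Its proof bounds $\langle D^{-1}\Phi(u),u-u_\alpha\rangle$ from below and $\|D^{-1}\Phi(u)\|$ from above. The two bounds are compared with a reformulation of (4), and a quadratic in $\gamma$ is then minimized. Fejér properties of related processes were established in [2]. Regularized modified Newton methods have also been analyzed by majorizing sequences [3] and under center-type Lipschitz conditions [4].

We show that one upper bound for $T'$, together with the triangle inequality, gives the whole theorem. The inner product estimate, the Lipschitz constant of $A$, and the minimization over $\gamma$ are not needed. Both underlying ideas are classical. The treatment of Newton's method with a frozen derivative as a fixed point iteration goes back to Kantorovich [5, Ch. XVIII]. Contractions are known to be averaged and therefore to satisfy (4) [6, Example 3.2, Fact 3.3]. Our contribution is the reduction of Vasin's theorem to these ideas. None of the cited results is used in the proofs of Theorems 1 and 2.

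## 2. CONVERGENCE AND THE FEJÉR PROPERTY OF THE ITERATIONS

**Theorem 1.** *Let $u_\alpha$ be a solution of (2), and let $N_0,N_2,\kappa,r$ be positive numbers such that*

(i) $\|K\|\le N_0$ *and* $\|A'(u)-K\|\le N_2\|u-u^0\|$ *for all* $u\in S(u_\alpha;r)$;

(ii) $\langle Bw,w\rangle\ge\kappa\|w\|^2$ *for all* $w\in U$;

(iii) $\|u^0-u_\alpha\|\le r$ *and* $\theta\equiv 3N_0N_2r/(2\kappa\alpha)<1$.

*Then, for every $0<\gamma\le1$, the operator $T$ maps $S(u_\alpha;r)$ into itself and is strongly $\{u_\alpha\}$-Fejér there. The iterations (3) converge to $u_\alpha$, and*
$$\|u^k-u_\alpha\|\le q^k\|u^0-u_\alpha\|\le q^kr,\qquad q=1-\gamma(1-\theta)<1.\tag{5}$$

**Proof.** By (ii), $\langle Dw,w\rangle\ge\kappa\alpha\|w\|^2$, so both $D$ and $D^*$ are bounded below by $\kappa\alpha$. Hence $D$ is invertible and $\|D^{-1}\|\le1/(\kappa\alpha)$. Since $\Phi'(u)=D+K^*(A'(u)-K)$, we have
$$T'(u)=(1-\gamma)I-\gamma D^{-1}K^*(A'(u)-K).\tag{6}$$

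Let $u\in S(u_\alpha;r)$ and $e=u-u_\alpha$. For $0\le t\le1$, the point $u_\alpha+te$ lies in this ball and is within $(1+t)r$ of $u^0$. As $T(u_\alpha)=u_\alpha$, integrating (6) along this segment gives
$$\|T(u)-u_\alpha\|\le\|e\|\int_0^1\Big(1-\gamma+\gamma\frac{N_0N_2}{\kappa\alpha}(1+t)r\Big)\,dt=q\|e\|.\tag{7}$$
Thus the ball is invariant, it contains no other fixed point, and (5) holds.

By (7) and the triangle inequality, $\|T(u)-u\|\le(1+q)\|e\|$. For $\nu=(1-q)/(1+q)$, the left-hand side of (4) is therefore at most
$$q^2\|e\|^2+(1-q^2)\|e\|^2=\|e\|^2.\qquad\square$$

**Remark 1.** Theorem 1 contains [1, Theorem 1], including its quantitative part. Some constants are corrupted in the copy of [1] available to us, so we take them from the two bounds on which its proof rests:
$$\langle D^{-1}\Phi(u),e\rangle\ge\tfrac12\|e\|^2,\qquad\|D^{-1}\Phi(u)\|\le\frac{\|e\|}{c},\qquad c=\frac{\kappa\alpha}{N_0N_1+\alpha\|B\|}.$$
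Here $N_1$ is the Lipschitz constant of $A$. Since $\kappa\le\|B\|$, we have $c\le1$.

*Radius.* The radius in [1] is $r=\kappa\alpha/(sN_0N_2)$ with a numerical constant $s$, and the derivation of the first bound requires $s\ge3$. Condition (iii) admits every $s>3/2$. For $s\ge3$ it gives $\theta\le1/2$, and hence $q\le1-\gamma/2$.

*Step size.* The two bounds give the Fejér property for $\gamma<c^2$. This range lies in $(0,1]$, as does the range $\gamma<\kappa\alpha/(N_0N_2+\alpha\|B\|)$ displayed in the statement in our copy.

*Rate.* The two bounds give the factor $(1-\gamma+\gamma^2/c^2)^{1/2}$, which exceeds $1-\gamma/2$ for every $\gamma>0$. Its minimum is $(1-c^2/4)^{1/2}$, attained at $\gamma=c^2/2$. For the same step, (5) gives $q\le1-c^2/4$. For $\gamma=1$ it gives $q\le1/2$, a bound independent of $\alpha$. As in [1], the number $r$ in (5) may be replaced by any upper bound for it that does not depend on $\alpha$.

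**Remark 2.** In [1], the Lipschitz conditions are stated in a ball $S(u^0;R)$ containing $\hat u$ and $u_\alpha$, and they are applied throughout $S(u_\alpha;r)$. It is thus understood there that they hold in the latter ball, and (i) makes this explicit.

This cannot be dispensed with. Take $U=F=\mathbb R$, $B=\alpha=\kappa=N_0=N_1=N_2=1$, $u^0=f=f_\delta=0$, and $0<R<r$. Choose a smooth $A$ with $A(r)=-3r$ and with $A(u)=u$ outside a small neighborhood of $r$ disjoint from $[-R,R]$. The Lipschitz conditions hold in $S(0;R)$, and $\hat u=u_\alpha=0$ solves (1) and (2). However, $T(r)=(1+\gamma)r$, which violates (4).

## 3. ERROR ESTIMATION FOR THE TWO-STAGE METHOD

Identity (6) also yields the error estimate of [1], where the regularization error is bounded by reference to [4]. Let $B=I$, and let $\hat u\in S(u^0;R)$ solve (1). We use the two additional conditions of [1, Section 3]. The first is that, for all $u\in S(u^0;R)$ and $w\in U$, there is an element $\varphi(u,w)\in U$ with
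$$(A'(u)-K)w=K\varphi(u,w),\qquad\|\varphi(u,w)\|\le k_0\|u-u^0\|\,\|w\|,\tag{8}$$
where $d\equiv k_0R<1$. The second is the source condition
$$u^0-\hat u=(K^*K)^pv,\qquad\|v\|\le\rho,\qquad0<p\le1.\tag{9}$$

**Theorem 2.** *Let $B=I$ and $0<\gamma\le1$. Let $\hat u\in S(u^0;R)$ solve (1), and let (8) and (9) hold with $d<1$. Put*
$$E=\frac1{1-d}\Big(\frac{\delta}{2\sqrt\alpha}+\rho\alpha^p\Big),\qquad q_1=1-\gamma(1-d).$$

(a) *Every solution $u_\alpha\in S(u^0;R)$ of (2) satisfies $\|u_\alpha-\hat u\|\le E$. If it also satisfies the conditions of Theorem 1, then*
$$\|u^k-\hat u\|\le q^kr+E.\tag{10}$$

(b) *If $\|u^0-\hat u\|\le R/2$ and $E\le R/2$, then, without the conditions of Theorem 1,*
$$\|u^k-\hat u\|\le q_1^k\|u^0-\hat u\|+E.\tag{11}$$

**Proof.** For $\lambda\ge0$, none of the numbers $\lambda$, $2\sqrt{\alpha\lambda}$, and $\alpha^{1-p}\lambda^p$ exceeds $\lambda+\alpha$. The spectral theorem for $K^*K$ therefore gives
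$$\|D^{-1}K^*K\|\le1,\qquad\|D^{-1}K^*\|\le\frac1{2\sqrt\alpha},\qquad\|\alpha D^{-1}(K^*K)^p\|\le\alpha^p.$$
The first inequality, together with (6) and (8), shows that $\|T'(u)\|\le q_1$ in $S(u^0;R)$. The other two show that
$$T(\hat u)-\hat u=\gamma D^{-1}\big[K^*(f_\delta-f)+\alpha(K^*K)^pv\big]$$
has norm at most $\gamma(1-d)E=(1-q_1)E$. Consequently,
$$\|T(u)-\hat u\|\le q_1\|u-\hat u\|+(1-q_1)E\qquad\forall u\in S(u^0;R).\tag{12}$$

Taking $u=u_\alpha$ gives $\|u_\alpha-\hat u\|\le E$, and (10) follows from (5). In case (b), the ball $S(\hat u;R/2)$ contains $u^0$, lies in $S(u^0;R)$, and is invariant by (12). Iterating (12) gives (11). $\square$

For $\delta>0$, choose $\alpha=\delta^{2/(2p+1)}$. Stop at the first index $k(\delta)$ for which the first term on the right-hand side of the applicable estimate, (10) or (11), is at most $E$. Then
$$\|u^{k(\delta)}-\hat u\|\le2E=\frac{1+2\rho}{1-d}\,\delta^{2p/(2p+1)}.\tag{13}$$
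This order is optimal in the usual sense. Already for a compact linear operator with nonclosed range, no method has worst-case error $o(\delta^{2p/(2p+1)})$ on the class (9) with $\rho>0$ [7, Section 3.2].

**Remark 3.** Part (a) follows the route of [1]. The conditions for (10) imply $\|u^0-\hat u\|\le r+E$. With $\alpha$ chosen as above and the constants $N_0,N_2,\rho,d$ fixed, this bound tends to zero with $\delta$. Hence, for a fixed $u^0\ne\hat u$, these conditions fail once $\delta$ is small. Part (b) has no such restriction. If $\|u^0-\hat u\|\le R/2$, it gives (13) for all sufficiently small $\delta$, with $k(\delta)=O(\ln(1/\delta))$ for fixed $\gamma$. Its device of comparing the iterates directly with $\hat u$ is standard for iteratively regularized Gauss–Newton methods; see [8] and, for a frozen derivative, [9].
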